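# MINIMAX RATES FOR NUCLEAR-NORM STATIONARITY UNDER A RANK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent generalization analysis of Muon bounds the nuclear norm of the population gradient by $\widetilde O(\sqrt{r(d_1+d_2)/n})$ when the trained $d_1\times d_2$ matrix has rank at most $r$. We ask what the best learner with low-rank output can achieve when the population risk has a minimizer of rank $r$. For general smooth losses, we show that the above rate is minimax optimal, even if the output may have rank $\min\{d_1,d_2\}/2$. For convex losses, the ambient dimension disappears. We construct a learner whose output has rank at most $r$ and whose excess risk is $O((r/n)^{1/4}+r/\sqrt n)$ for all $d_1,d_2$, although uniform convergence still needs order $r(d_1+d_2)$ examples. Both terms are necessary, the second up to a logarithm, and the second is due to the rank constraint alone. We also determine the convex minimax rate at finite dimensions, up to logarithmic factors. The main tool is a sample compression scheme that preserves rank.

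## 1 INTRODUCTION

Muon (Jordan et al., 2024) performs steepest descent in the operator norm, so its progress is measured by the nuclear norm of the gradient. Anonymous (2026) carried this measure from the training set to the population. Using uniform convergence over an operator-norm ball of rank-$r$ matrices, that work obtains an excess risk of $\widetilde O(\sqrt{r(d_1+d_2)/n})$, where $r$ is the largest rank along the trajectory.

In that analysis low rank is an advantage, because it shrinks the hypothesis class. But low rank is also a restriction on the learner. A stationary point of high rank may be easy to find while every stationary point of low rank is hidden in the noise. Upper bounds from uniform convergence cannot separate these two effects. This leads to our question:

*If the population risk has a minimizer of rank $r$, how many examples are needed to find a matrix of rank $r$ whose population gradient is small in nuclear norm?*

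We answer it up to logarithmic factors, for both nonconvex and convex losses. Our contributions are the following.

- **An optimal rate for nonconvex losses.** No learner with output rank at most $\min\{d_1,d_2\}/2$ can improve on $\sqrt{r(d_1+d_2)/n}$. Over a wide range of $n$, one pass of Muon with unrestricted rank does better than all such learners.

- **A dimension-independent rank-$r$ learner.** For convex losses we attain $O((r/n)^{1/4}+r/\sqrt n)$ with no increase in rank and no structural assumption on the model. The same method learns the best rank-$r$ matrix in function value, without smoothness.

- **Matching lower bounds.** We determine the convex minimax rate as a function of $n,r,d_1,d_2$. In high dimension, accuracy $\epsilon$ takes $\widetilde\Theta(r/\epsilon^4+r^2/\epsilon^2)$ examples with rank-$r$ output, and $\Theta(r/\epsilon^4)$ with unrestricted output.

## 2 RELATED WORK

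**Nuclear-norm stationarity.** Lower bounds in Muon's geometry were given by Hübler et al. (2026) and Zhang & Lin (2026). They show that a factor $\min\{d_1,d_2\}$ in the sample complexity is unavoidable in general. They restrict the rank of neither the minimizer nor the output. Our Proposition 10 adapts the hidden diagonal signs of Hübler et al. (2026) to a low-rank minimizer. The Euclidean convex problem was settled up to logarithms by Foster et al. (2019).

**Uniform convergence of gradients.** Bounds for general losses grow with the number of parameters (Mei et al., 2018; Lei, 2026; Anonymous, 2026). The dimension-independent bounds of Foster et al. (2018) and Anonymous (2026) require a linear model or a shallow network. For convex losses, localization moves the dimension into a term of order $1/n$ (Zhang et al., 2017; Carmon et al., 2024). We use this idea in Section A.4.

**Convex learning and low rank.** Stochastic gradient descent (SGD) has dimension-independent guarantees where empirical risk minimization has none (Shalev-Shwartz et al., 2009; Feldman, 2016), but it does not control rank. Greedy methods return a rank that grows as the target error shrinks (Shalev-Shwartz et al., 2011). Our learner combines the factorization of Burer & Monteiro (2003), sample compression (Littlestone & Warmuth, 1986), and the enumeration of short advice strings used for core-sets (Bădoiu et al., 2002). The idea that a little information can force a mixture of matrices toward low rank appears in Barak et al. (2017). The random constraints in our lower bounds follow Feldman (2016), and the Schatten-norm smoothing follows Guzmán & Nemirovski (2015).

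## 3 PROBLEM FORMULATION

**Notations.** Throughout, $1\le r\le d_1\le d_2$. We write $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_*$ and $\|\cdot\|_\sigma$ for the Frobenius, nuclear and operator norms. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $a\wedge b=\min\{a,b\}$. The map $\Pi$ clips singular values at $1$; it is the Frobenius projection onto the unit operator-norm ball. Let
$$\mathcal B_r=\{W\in\mathbb R^{d_1\times d_2}:\|W\|_\sigma\le1,\ \operatorname{rank}(W)\le r\}.$$

The sample $S$ consists of $n$ independent draws from a distribution $\rho$. For a loss $f$, the population risk is $F(W)=\mathbb E_z f(W;z)$ and the empirical risk is $F_S$. As in Anonymous (2026), we call $\|\nabla F(W)\|_*$ the *excess risk* of $W$. The first assumption is theirs, with its constants set to one.

**Assumption 1** (Spectral-norm smoothness)**.** For all $W,W',z$,
$$\|\nabla f(W;z)-\nabla f(W';z)\|_*\le\|W-W'\|_\sigma,\qquad \|\nabla f(0;z)\|_*\le1.$$

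**Assumption 2** (Low-rank minimizer)**.** The minimum of $F$ over $\mathbb R^{d_1\times d_2}$ is attained at some $W^*\in\mathcal B_r$.

**Assumption 3** (Convexity)**.** Each $f(\cdot\,;z)$ is convex.

**Definition 1** (Minimax excess risk)**.** Let
$$\mathfrak M_k=\sup_f\ \inf_{\mathcal A}\ \sup_\rho\ \mathbb E\|\nabla F(\mathcal A(S))\|_*,$$
where $f$ and $\rho$ satisfy Assumptions 1 and 2, and $\mathcal A$ ranges over randomized learners whose output has rank at most $k$. Define $\mathfrak M_k^{\rm cvx}$ in the same way, with Assumption 3 added.

## 4 MAIN RESULTS

Section 4.1 treats nonconvex losses. Section 4.2 gives the dimension-independent learner, and Section 4.3 gives the convex minimax rate. Upper bounds are proved in Section A and lower bounds in Section B.

### 4.1 Nonconvex Losses

**Theorem 1** (Minimax rate for nonconvex losses)**.** *If $d_1\ge64r$ and $r\le k\le d_1/2$, then*
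$$1\wedge\sqrt{\frac{r(d_1+d_2)}n}\ \lesssim\ \mathfrak M_k\ \lesssim\ 1\wedge\sqrt{\frac{r(d_1+d_2)\log(en)}n}.$$
*The lower bound holds for losses whose gradients are bounded in nuclear norm everywhere.*

**Remark 1** (Comparison with Muon)**.** The upper bound follows from Anonymous (2026), and the lower bound is new. For losses with bounded gradients, run Muon from $0$ without momentum on $T$ disjoint batches. The usual descent inequality gives
$$\frac1T\sum_t\mathbb E\|\nabla F(W_t)\|_*\lesssim\frac1{T\eta}+\eta+\sqrt{\frac{d_1T}n}.$$
With $\eta=T^{-1/2}$ and $T\asymp\sqrt{n/d_1}$, this is $O((d_1/n)^{1/4})$. So for $d_1\ll n\ll r^2d_2^2/d_1$, Muon has a smaller worst-case excess risk than every low-rank learner. It can achieve this only by leaving the low-rank matrices, even though they contain a global minimizer.

### 4.2 Dimension-independent Bounds

Our learner searches over short programs that build a rank-$r$ matrix from a few examples. Fix $\alpha\in(0,1]$. Fix a $1$-net $\Omega$ of the unit sphere of $\mathbb R^r\times\mathbb R^r$, consisting of at most $9^r$ unit vectors. There are two kinds of instruction:

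- a *plain* instruction is an index $i\in[n]$;
- a *guided* instruction is a triple $(i,j,\omega)$ with $i\in[n]$, $1\le j\le\lceil4r/\alpha\rceil$ and $\omega=(\omega_1,\omega_2)\in\Omega$.

A *program* is a sequence of at most $16r/\alpha^2$ instructions, of which at most $16r/\alpha$ are guided. The number $N$ of programs satisfies
$$\log N\lesssim\frac r{\alpha^2}\log\frac{2nr}\alpha+\frac{r^2}\alpha.\tag{4.1}$$

> **Algorithm 1** Executing a program
>
> **Input:** a program and maps $G_1,\dots,G_n:\mathcal B_r\to\mathbb R^{d_1\times d_2}$.
>
> Set $U=0\in\mathbb R^{d_1\times r}$ and $V=0\in\mathbb R^{d_2\times r}$. For each instruction, with index $i$:
>
> 1. Let $G=-G_i(UV^\top)/\|G_i(UV^\top)\|_*$, with singular value decomposition $\sum_j\lambda_ja_jb_j^\top$ and $\lambda_1\ge\lambda_2\ge\cdots$.
> 2. If it is plain, set $(U,V)\leftarrow\big(\Pi(U+\frac\alpha4GV),\ \Pi(V+\frac\alpha4G^\top U)\big)$.
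> 3. If it is guided, set $(U,V)\leftarrow\big(\Pi(U+\sqrt{\alpha/8}\,a_j\omega_1^\top),\ \Pi(V+\sqrt{\alpha/8}\,b_j\omega_2^\top)\big)$.
>
> Undefined instructions are skipped, and ties are broken by a fixed rule.
>
> **Output:** $UV^\top\in\mathcal B_r$.

**Lemma 2** (Rank-preserving compression)**.** *For any maps $G_1,\dots,G_n$ and any $W^\circ\in\mathcal B_r$, some program has an output $W$ with*
$$\langle G_i(W),W-W^\circ\rangle\le\alpha\|G_i(W)\|_*\quad\text{for all }i\in[n].\tag{4.2}$$

It remains to choose a good program. The score $\|\nabla F_S(W)\|_*$ is unsuitable, since its error at even one fixed $W$ can be of order $1\wedge\sqrt{d_1/n}$. We instead compare per-example gradients at $W$ with those at the iterates of SGD. This yields a scalar score that controls the excess risk.

**Theorem 3** (Dimension-independent excess risk)**.** *Under Assumptions 1–3, there is a learner with output $\widehat W\in\mathcal B_r$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
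$$\|\nabla F(\widehat W)\|_*\lesssim\Big(\frac{r+\log(1/\delta)}n\Big)^{1/4}+\min\Big\{\frac r{\sqrt n},\ \frac{rd_1\log(en)}n\Big\}.$$

**Remark 2** (Comparison with uniform convergence)**.** The bound $\sqrt{r(d_1+d_2)/n}$ is vacuous until $n\gg r(d_1+d_2)$, whereas Theorem 3 needs only $n\gg r^2$. Uniform convergence over $\mathcal B_r$ cannot give this. To see why, take the last term of (B.2) as the loss and let $A$ be a uniformly random subset, as in Feldman (2016). For $n\le crd_2$ with $c$ a small constant, some point of $\mathcal B_r$ is then likely to have zero empirical gradient and a population gradient of order one.

Lemma 2 also gives a guarantee in function value that needs neither Assumption 1 nor Assumption 2.

**Theorem 4** (Dimension-independent learning of the best rank-$r$ matrix)**.** *Suppose each $f(\cdot\,;z)$ is convex and $1$-Lipschitz in operator norm. There is a learner with output $\widehat W\in\mathcal B_r$ such that, with probability at least $1-\delta$,*
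$$F(\widehat W)-\min_{W\in\mathcal B_r}F(W)\lesssim\Big(\frac{r\log(en)}n\Big)^{1/4}+\Big(\frac{r^2}n\Big)^{1/3}+\sqrt{\frac{\log(2/\delta)}n}.$$

### 4.3 Minimax Rate for Convex Losses

**Theorem 5** (Minimax rate for convex losses)**.** *Let $d_1\ge64r$ and*
$$\Psi=\min\bigg\{1,\ \ \sqrt{\frac{d_1}n}+\frac{r(d_1+d_2)}n,\ \ \Big(\frac rn\Big)^{1/4}+\frac{r\,(d_1\wedge\sqrt n)}n\bigg\}.$$
*Then $\Psi/\log(en)\lesssim\mathfrak M_r^{\rm cvx}\lesssim\Psi\log(en)$.*

**Corollary 6** (Cost of the rank constraint)**.** *If also $d_1\ge\sqrt{rn}$, then*
$$\mathfrak M_r^{\rm cvx}=\widetilde\Theta\Big(1\wedge\Big[\Big(\frac rn\Big)^{1/4}+\frac r{\sqrt n}\Big]\Big),\qquad\mathfrak M_{d_1}^{\rm cvx}\asymp1\wedge\Big(\frac rn\Big)^{1/4}.$$

**Remark 3.** In this high-dimensional regime, the rank constraint raises the sample complexity at small constant accuracy from $r$ to $r^2$. It costs only a constant factor once $n\ge r^3$. The term $r/\sqrt n$ arises as follows. The average of many random rank-$r$ projections in $\mathbb R^m$ is close to $(r/m)I$. In our construction such an average is an easy solution, but it lies at distance about $r/m$ from rank $r$. Failing to identify the correct projection costs about $rm/n$. These two errors balance at $m=\sqrt n$.

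## 5 CONCLUSION AND FUTURE WORK

We determined, up to logarithmic factors, how well a rank-$r$ learner can reduce the nuclear norm of the population gradient. Without convexity it must pay for all $r(d_1+d_2)$ degrees of freedom. With convexity its sample complexity is bounded independently of the dimension.

Three questions remain open. First, our learner enumerates programs, so its running time is polynomial in $d_1,d_2$ but exponential in the quantity (4.1). We do not know whether an efficient learner attains the same rate. Second, we have not determined $\mathfrak M_k^{\rm cvx}$ for general $r<k<d_1$. Third, we do not claim that the rate in Theorem 4 is optimal.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Useful Lemmas

**Lemma 7** (Beck, 2017, Theorem 5.8)**.** *If $g$ is convex and $\|\nabla g(X)-\nabla g(Y)\|_*\le\|X-Y\|_\sigma$ for all $X,Y$, then*
$$g(X)-g(Y)-\langle\nabla g(Y),X-Y\rangle\ge\tfrac12\|\nabla g(X)-\nabla g(Y)\|_*^2.$$
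*Consequently, $\langle\nabla g(X)-\nabla g(Y),X-Y\rangle\ge\|\nabla g(X)-\nabla g(Y)\|_*^2$.*

**Lemma 8** (Anonymous, 2026, Theorem 1)**.** *Let Assumption 1 hold and let $\Gamma=r(d_1+d_2)\log(3n)+\log(4/\delta)$. With probability at least $1-\delta$, all $W\in\mathcal B_r$ satisfy*
$$\|\nabla F_S(W)-\nabla F(W)\|_*\lesssim\frac\Gamma n+\Big(\frac\Gamma n\cdot\frac1n\sum_{i=1}^n\|\nabla f(W;z_i)\|_*^2\Big)^{1/2}.$$

Under Assumptions 1 and 2, every $W$ with $\|W\|_\sigma\le1$ has $\|\nabla f(W;z)\|_*\le2$ and excess risk at most $2$. We may therefore discard any case in which a claimed bound exceeds a positive constant.

### A.2 Proof of Lemma 2

Write $W^\circ=U_\circ V_\circ^\top$ with $r$-column factors of operator norm at most $1$. Given the current state $(U,V)$, put
$$W=UV^\top,\qquad E=U_\circ-U,\qquad E'=V_\circ-V,\qquad\Phi=\|E\|_{\mathrm F}^2+\|E'\|_{\mathrm F}^2.$$
Initially $\Phi\le2r$, and applying $\Pi$ never increases $\Phi$. While (4.2) fails, we append an instruction that decreases $\Phi$.

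Suppose (4.2) fails at index $i$. The matrix $G$ of Algorithm 1 has $\|G\|_*=1$ and
$$\alpha<\langle G,W^\circ-W\rangle=\big(\langle GV,E\rangle+\langle G^\top U,E'\rangle\big)+\langle G,EE'^\top\rangle.$$

*Case 1: the term in parentheses is at least $\alpha/2$.* We have $\|GV\|_{\mathrm F}\le1$ and $\|G^\top U\|_{\mathrm F}\le1$. The plain instruction $i$ therefore changes $\Phi$ by at most
$$-2\cdot\frac\alpha4\cdot\frac\alpha2+2\Big(\frac\alpha4\Big)^2=-\frac{\alpha^2}8.$$

*Case 2: $\langle G,EE'^\top\rangle\ge\alpha/2$.* Let $y_j=(E^\top a_j,E'^\top b_j)\in\mathbb R^r\times\mathbb R^r$. Then
$$\sum_j\lambda_j\|y_j\|_2^2\ge2\sum_j\lambda_j\langle E^\top a_j,E'^\top b_j\rangle\ge\alpha,\qquad\sum_j\|y_j\|_2^2\le\Phi\le2r.$$
Since $\lambda_j\le1/j$, the indices $j>\lceil4r/\alpha\rceil$ contribute at most $\alpha/2$ to the first sum. Since $\sum_j\lambda_j=1$, some $j\le\lceil4r/\alpha\rceil$ has $\|y_j\|_2^2\ge\alpha/2$.

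Choose $\omega\in\Omega$ within distance $1$ of $y_j/\|y_j\|_2$. Then $\langle\omega,y_j\rangle\ge\|y_j\|_2/2\ge\sqrt{\alpha/8}$. The guided instruction $(i,j,\omega)$ changes $\Phi$ by at most
$$-2\sqrt{\alpha/8}\,\langle\omega,y_j\rangle+\alpha/8\le-\alpha/8.$$

As $\Phi\ge0$, the process stops after at most $16r/\alpha^2$ instructions, of which at most $16r/\alpha$ are guided. □

**A variant for small $d_1$.** Let a program first name a matrix $U$ from an $(\alpha/2)$-net, in operator norm, of the unit operator-norm ball of $\mathbb R^{d_1\times r}$. Such a net exists with at most $(5/\alpha)^{rd_1}$ points. The program then keeps $U$ fixed and applies at most $16r/\alpha^2$ plain instructions to $V$ alone.

Lemma 2 holds for this family too. Choose $U$ with $\|E\|_\sigma\le\alpha/2$. Since $W^\circ-W=EV_\circ^\top+UE'^\top$, a failure of (4.2) gives $\langle G^\top U,E'\rangle\ge\alpha/2$. The plain step then lowers $\|E'\|_{\mathrm F}^2$ by at least $\alpha^2/8$. For this family,
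$$\log N\lesssim\frac r{\alpha^2}\log(2n)+rd_1\log\frac5\alpha.\tag{A.1}$$

### A.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We give the learner $2n$ examples $z_1',\dots,z_n',z_1,\dots,z_n$, which affects only constants. Put $\epsilon_0=((r+\log(3/\delta))/n)^{1/4}$. We may assume $\epsilon_0\le1/6$. We will choose $\alpha\ge(r/n)^{1/4}$, so a program uses at most $16\sqrt{rn}\le n/2$ indices.

**Step 1: Reference points.** Let $Y_1=0$ and $Y_{t+1}=\Pi(Y_t-\eta\nabla f(Y_t;z_t'))$ with $\eta=\frac12\sqrt{r/n}$. Expanding $\|Y_{t+1}-W^*\|_{\mathrm F}^2$ and using $\|W^*\|_{\mathrm F}^2\le r$ gives
$$\sum_{t=1}^n\langle\nabla f(Y_t;z_t'),Y_t-W^*\rangle\le\frac r{2\eta}+2\eta n=2\sqrt{rn}.$$
Each summand has absolute value at most $4$. By Azuma's inequality, with probability at least $1-\delta/3$,
$$\Delta:=\frac1n\sum_{t=1}^n\langle\nabla F(Y_t),Y_t-W^*\rangle\lesssim\epsilon_0^2.\tag{A.2}$$
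Condition on $Y_1,\dots,Y_n$ satisfying (A.2). Lemma 7 and $\nabla F(W^*)=0$ give $\frac1n\sum_t\|\nabla F(Y_t)\|_*\le\sqrt\Delta$.

**Step 2: The score.** Draw $\tau_1,\dots,\tau_n$ independently and uniformly from $[n]$. For $W\in\mathcal B_r$, define
$$G_i(W)=\nabla f(W;z_i)-\nabla f(Y_{\tau_i};z_i),\qquad\ell_i(W)=\|G_i(W)\|_*\in[0,2].$$
The learner runs every program with these maps. It returns an output $\widehat W$ that minimizes $\hat\ell(W)=\frac1n\sum_i\ell_i(W)$.

For fixed $W$, let $\ell(W)=\mathbb E\,\ell_i(W)$. Since $\mathbb E\,G_i(W)=\nabla F(W)-\frac1n\sum_t\nabla F(Y_t)$, Jensen's inequality gives
$$\|\nabla F(W)\|_*\le\ell(W)+\sqrt\Delta.\tag{A.3}$$

**Step 3: Some program has a small score.** Define
$$D_i(W)=f(W;z_i)-f(Y_{\tau_i};z_i)-\langle\nabla f(Y_{\tau_i};z_i),W-Y_{\tau_i}\rangle.$$
This function is convex with gradient $G_i$, and $D_i\ge\ell_i^2/2$ by Lemma 7. Let $W$ be the output supplied by Lemma 2 for $W^\circ=W^*$. For every $i$,
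$$\tfrac12\ell_i(W)^2-D_i(W^*)\le D_i(W)-D_i(W^*)\le\langle G_i(W),W-W^*\rangle\le\alpha\,\ell_i(W).$$
Hence $\ell_i(W)\le2\alpha+\sqrt{2D_i(W^*)}$.

The variables $D_i(W^*)$ are independent and lie in $[0,2]$. Their common mean is $\Delta+\frac1n\sum_t(F(W^*)-F(Y_t))\le\Delta$. Applying Hoeffding's inequality to their square roots, with probability at least $1-\delta/3$,
$$\hat\ell(\widehat W)\le\hat\ell(W)\lesssim\alpha+\epsilon_0.\tag{A.4}$$

**Step 4: The score generalizes.** Fix a program with index set $I$ and output $W$. This output is independent of $(z_i,\tau_i)_{i\notin I}$. A random variable $X\in[0,2]$ satisfies $\mathbb Ee^{-X/2}\le e^{-\mathbb EX/4}$. Markov's inequality therefore gives, with probability at least $1-e^{-x}$,
$$(n-|I|)\,\ell(W)\le2\sum_{i\notin I}\ell_i(W)+4x.$$
Take $x=\log(3N/\delta)$, apply a union bound over programs, and use $|I|\le n/2$. With probability at least $1-\delta/3$, we get $\ell(\widehat W)\le4\hat\ell(\widehat W)+8x/n$. Together with (A.3) and (A.4), this yields
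$$\|\nabla F(\widehat W)\|_*\lesssim\epsilon_0+\alpha+\frac{\log N}n.$$

**Step 5: Choice of $\alpha$.** We may assume $r\le\sqrt n/2$, since otherwise both entries of the minimum in the theorem are at least $1/4$. Then $(r/n)^{1/4}\le n^{-1/8}$. For any $\alpha\in[(r/n)^{1/4},1]$, the first terms of (4.1) and (A.1), divided by $n$, are therefore
$$O\big(\sqrt{r/n}\,\log(en)\big)=O\big((r/n)^{1/4}\big).$$
The first family with $\alpha=(r/n)^{1/4}+r/\sqrt n$ gives the bound $O(\epsilon_0+r/\sqrt n)$. The second family with $\alpha=(r/n)^{1/4}$ gives $O(\epsilon_0+rd_1\log(en)/n)$. The learner uses the family with the smaller last term. □

*Proof of Theorem 4.* Subtract $f(0;z)$ from the loss, so that $|f|\le1$ on $\mathcal B_r$. Let $\alpha=(r\log(en)/n)^{1/4}+(r^2/n)^{1/3}$, which we may assume is at most $1$. Let $G_i(W)$ be a fixed choice of subgradient of $f(\cdot\,;z_i)$ at $W$, so that $\|G_i(W)\|_*\le1$. The learner returns the program output with the least empirical risk.

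Let $W^\circ$ minimize $F$ over $\mathcal B_r$. By Lemma 2 and convexity, some output $W$ has $f(W;z_i)\le f(W^\circ;z_i)+\alpha$ for all $i$. Thus $F_S(\widehat W)\le F_S(W^\circ)+\alpha$.

By (4.1), $\log N\lesssim n\alpha^2$, and each program uses at most $16n\alpha^2$ indices. Apply Hoeffding's inequality to the unused indices of each program and take a union bound. With probability at least $1-\delta$, we have $|F-F_S|\lesssim\alpha+\sqrt{\log(2/\delta)/n}$ at all outputs and at $W^\circ$. The claim follows. □

### A.4 Upper Bounds in Theorems 1 and 5 and Corollary 6

Let $\widetilde W$ minimize $\|\nabla F_S\|_*$ over $\mathcal B_r$. Since $\nabla F(W^*)=0$, its excess risk is at most $2\sup_{\mathcal B_r}\|\nabla F_S-\nabla F\|_*$. Lemma 8 with $\delta=1/(2n)$ gives the upper bound of Theorem 1.

Under Assumption 3, apply Lemma 8 instead to
$$\tilde f(W;z)=f(W;z)-f(W^*;z)-\langle\nabla f(W^*;z),W-W^*\rangle.$$
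This loss satisfies Assumption 1. Its population gradient is $\nabla F(W)$, and its empirical gradient is $H(W)=\nabla F_S(W)-\nabla F_S(W^*)$. By Lemma 7,
$$\frac1n\sum_i\|\nabla\tilde f(W;z_i)\|_*^2\le\langle H(W),W-W^*\rangle\le2\|H(W)\|_*.$$
So on the event of Lemma 8, all $W\in\mathcal B_r$ satisfy $\|\nabla F(W)\|_*\lesssim\|H(W)\|_*+\Gamma/n$. Moreover, $\|H(\widetilde W)\|_*\le2\|\nabla F_S(W^*)\|_*$ and
$$\mathbb E\|\nabla F_S(W^*)\|_*\le\sqrt{d_1}\,\mathbb E\|\nabla F_S(W^*)\|_{\mathrm F}\le2\sqrt{d_1/n}.$$
Taking $\delta=1/(2n)$ gives the second entry of $\Psi$, up to a factor $\log(en)$. Integrating the tail bound of Theorem 3 gives the third entry, up to the same factor.

For unrestricted rank, output $\bar Y=\frac1n\sum_tY_t$. Lemma 7 and convexity give $\|\nabla F(\bar Y)\|_*^2\le2(F(\bar Y)-F(W^*))\le2\Delta$. Step 1 shows $\mathbb E\Delta\le2\sqrt{r/n}$, so $\mathfrak M_{d_1}^{\rm cvx}\lesssim1\wedge(r/n)^{1/4}$. □

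## B PROOFS OF THE LOWER BOUNDS

### B.1 Definitions and Useful Lemmas

Assume $d_1\ge64r$. It suffices to verify Assumption 1 up to a universal constant, since the loss can be divided by that constant. Passing to a submatrix increases neither rank, operator norm nor nuclear norm. We use the following form of Fano's inequality.

**Lemma 9.** *Let $v$ be uniform on a finite set $\mathcal V$ with $\log|\mathcal V|\ge4$. Suppose some distribution $\rho_0$ satisfies $n\,\mathrm{KL}(\rho_v\|\rho_0)\le\frac14\log|\mathcal V|$ for all $v$. Then any estimator based on $n$ draws from $\rho_v$ differs from $v$ with probability at least $1/2$.*

The next three objects are used in Sections B.2 and B.4.

**Blocks.** Let $x$ be three times the first $r$ rows of $W$. Let $B$ be an $m\times m$ submatrix of the remaining rows, where $m=d_1-r$. Put
$$[x,x']=\langle x,x'\rangle/r,\qquad|x|^2=[x,x],\qquad|B|^2=\|B\|_{\mathrm F}^2/m.$$
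Then $|x|^2+|B|^2\le10\|W\|_\sigma^2$. Hence a function that is Lipschitz or smooth for this Hilbert norm is also Lipschitz or smooth for the operator norm, up to a constant.

**A packing.** A uniform element of $\{\pm d_2^{-1/2}\}^{r\times d_2}$ has expected operator norm at most $\sqrt{\pi/2}\,(1+\sqrt{r/d_2})<3/2$, by comparison with a Gaussian matrix. So at least half of these matrices have norm at most $3$. For each $u$, Hoeffding's inequality shows that at most a fraction $e^{-rd_2/8}$ of all $v$ have $[u,v]>1/2$. Greedy selection gives a set $\mathcal V$ with
$$\log|\mathcal V|\ge rd_2/16\ge4,\qquad|v|=1,\qquad\|v\|_\sigma\le3,\qquad[u,v]\le1/2\quad(u\ne v).$$

Let $W_v\in\mathcal B_r$ have $x=v$ and all other entries zero. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/8,\infty)$. Set $\psi_u(x)=\psi(|x-u|)$. This function vanishes outside the ball $\mathcal N_u=\{x:|x-u|\le1/8\}$, and these balls are at mutual distance at least $3/4$.

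**A penalty that detects low rank.** For $Y\in\mathbb R^{m\times m}$, let
$$h(Y)=\frac1m\max_{\|Z\|_\sigma\le1}\Big\{\langle Z,Y\rangle-\tfrac12\|Z\|_{\mathrm F}^2\Big\}.$$
Then $h\ge0=h(0)$ and $\nabla h(Y)=\Pi(Y)/m$. Thus $h$ is convex, $1$-Lipschitz and $1$-smooth for $|\cdot|$. The matrix $B-I$ preserves lengths on $\ker B$, so at least $m-\operatorname{rank}(B)$ of its singular values are $1$ or more. Therefore
$$\operatorname{rank}(B)\le d_1/2\quad\Longrightarrow\quad\|\nabla h(B-I)\|_*\ge1/3.\tag{B.1}$$

### B.2 Lower Bound in Theorem 1

Let $\gamma=\frac12\wedge\sqrt{\log|\mathcal V|/(4n)}$. For $z\in\{\pm1\}^{\mathcal V}$, define
$$f(W;z)=1+\gamma h(B-I)+\sum_{u\in\mathcal V}z_u\Big(h\big(B-(1-\psi_u(x))I\big)-h(B-I)\Big).$$
Near any point, at most one summand is nonzero. So $f$ is $O(1)$-Lipschitz and $O(1)$-smooth.

Under $\rho_v$, the signs $z_u$ are independent, with $\mathbb Ez_v=\gamma$ and $\mathbb Ez_u=0$ for $u\ne v$. Then
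$$F(W)=1+\gamma h\big(B-(1-\psi_v(x))I\big),$$
which is minimized at $W_v$. The divergence of $\rho_v$ from the uniform distribution is at most $\gamma^2$. By Lemma 9, the output has $x\notin\mathcal N_v$ with probability at least $1/2$. On that event, (B.1) gives $\|\nabla F\|_*\ge\gamma/3$. □

### B.3 A Lower Bound for All Learners

**Proposition 10.** *$\mathfrak M_{d_1}^{\rm cvx}\gtrsim1\wedge(r/n)^{1/4}\wedge\sqrt{d_1/n}$, even for least-squares losses.*

*Proof.* In this proof, let
$$m=r\max\Big\{1,\Big\lfloor\sqrt{n/r}\wedge(d_1/r-1)\Big\rfloor\Big\},\qquad\gamma=\tfrac14\Big(\sqrt{r/m}\wedge\sqrt{m/n}\Big).$$
Then $m\le d_1-r$, and $\gamma$ has the order claimed. For $j\in[m]$, put $w_j=W_{\lceil jr/m\rceil,\,j}+W_{r+j,\,j}$.

Given $\theta\in\{\pm\gamma\}^m$, an example is a pair $(j,\zeta)$, where $j$ is uniform on $[m]$ and $\zeta\in\{\pm1\}$ has conditional mean $\theta_j$. The loss is $\frac12(w_j-\zeta)^2$. One minimizer of $F$ has $W_{\lceil jr/m\rceil,j}=\theta_j$ and all other entries zero. Its $r$ nonzero rows are orthogonal and have norm $\gamma\sqrt{m/r}\le1$, so it lies in $\mathcal B_r$.

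The matrix $\nabla F(W)$ has the submatrix $\frac1m\operatorname{diag}(w_j-\theta_j)$. Hence $\|\nabla F(W)\|_*\ge\frac1m\sum_j|w_j-\theta_j|$. Flipping one $\theta_j$ changes the law of $S$ by a KL divergence of at most $3n\gamma^2/m\le3/16$, and so by at most $1/2$ in total variation. Averaging over uniform $\theta$, every learner has $\mathbb E|w_j-\theta_j|\ge\gamma/2$ for each $j$. □

### B.4 A Lower Bound Involving the Larger Dimension

**Proposition 11.** *For $k\le d_1/2$, we have $\mathfrak M_k^{\rm cvx}\gtrsim1\wedge(r/n)^{1/4}\wedge(rd_2/n)$.*

*Proof.* Use the objects of Section B.1. Let $\chi=1-\sum_u\psi_u$, and let $\kappa\ge1$ be a universal bound on its first two derivatives for $|\cdot|$. For a small universal $c>0$, set
$$p=\tfrac12\wedge\frac{\log|\mathcal V|}{16n},\qquad s=c\big(p\wedge(r/n)^{1/4}\big).$$
For $A\subseteq\mathcal V$, let $\mathcal C_A=\{x:[u,x]\le3/4\text{ for all }u\in A\}$. An example is $z=(i,\zeta,A)$ with $i\in[r]$ and $\zeta\in\{\pm1\}^{d_2}$. Writing $x_i$ for the $i$-th row of $x$ and measuring distance by $|\cdot|$, define
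$$f(W;z)=s^2h\Big(\frac Bs-\chi(x)I\Big)+\frac{\kappa s^2}2|x|^2-\frac{\langle\zeta,x_i\rangle}{\sqrt{d_2}}+\frac12\operatorname{dist}(x,\mathcal C_A)^2.\tag{B.2}$$

**Step 1: The assumptions.** By the definition of $h$, the sum of the first two terms is a maximum over $Z$ of functions
$$(\text{affine in }B)-s^2\,\frac{\operatorname{tr}Z}m\,\chi(x)+\frac{\kappa s^2}2|x|^2.$$
Each is convex because $|\operatorname{tr}Z|\le m$, so $f$ is convex. The argument of $h$ has first derivative $O(1/s)$ and second derivative $O(1)$. The first term is therefore $O(1)$-smooth, and so are the others. All four terms have gradients of nuclear norm $O(1)$ at zero.

Under $\rho_v$, the index $i$ is uniform. Given $i$, the entries of $\zeta$ are independent with $\mathbb E[\zeta\mid i]=\kappa s^2\sqrt{d_2}\,v_i$. Independently, each $u\ne v$ joins $A$ with probability $p$, while $v$ never does. Up to an additive constant,
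$$F(W)=s^2h\big(B/s-\chi(x)I\big)+\frac{\kappa s^2}2|x-v|^2+\frac12\mathbb E\operatorname{dist}(x,\mathcal C_A)^2.$$
All three terms are nonnegative and vanish at $W_v$, so Assumption 2 holds.

**Step 2: The minimizer is hidden.** Under $\rho_0$, let $(i,\zeta)$ be uniform and let every $u$ join $A$ independently with probability $p$. Then
$$\mathrm{KL}(\rho_v\|\rho_0)\le d_2\kappa^2s^4+2p\le\frac{\log|\mathcal V|}{4n}$$
for $c$ small. By Lemma 9, the output has $x\notin\mathcal N_v$ with probability at least $1/2$.

**Step 3: Every such output has a large gradient.** If $x$ lies in none of the balls, then $\chi(x)=1$. Applying (B.1) to $B/s$ gives $\|\nabla F\|_*\ge s/3$.

Otherwise $x\in\mathcal N_u$ for some $u\ne v$. Then $[u,x]\ge7/8$, and $[u',x]\le5/8$ for all $u'\ne u$. Differentiate $F$ in the direction $W_u$, which has operator norm at most $1$.

- The first term contributes at least $-\kappa s^2$.
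- The second term contributes $\kappa s^2[x-v,u]\ge0$.
- The third term contributes $\mathbb E[x-x_A,u]$, where $x_A$ is the projection of $x$ onto $\mathcal C_A$. If $u\notin A$, then $x_A=x$. If $u\in A$, then $[x-x_A,u]\ge1/8$.

Hence $\|\nabla F\|_*\ge p/8-\kappa s^2\ge s$ for $c$ small. □

### B.5 The Cost of Rank $r$

**Proposition 12.** *We have*
$$\mathfrak M_r^{\rm cvx}\gtrsim\frac1{\log(en)}\Big(1\wedge\frac{r(d_1\wedge\sqrt n)}n\Big).$$

*Proof.* In this proof, let $m=\max\{2r,\ \lfloor d_1/2\rfloor\wedge\lceil\sqrt n\rceil\}$. Along the diagonal of $W$, place an $m\times m$ block $X$, a $2r\times2r$ block $B$, and a scalar $b$.

**Step 1: A packing of projections.** Covering the rank-$r$ orthogonal projections of $\mathbb R^m$ by Frobenius balls of radius $t\sqrt r$ takes at least $(c/t)^{r(m-r)}$ balls, for a universal $c>0$ (Pajor, 1998). So there are a universal $c_0\in(0,1)$ and a set $\mathcal V$ of such projections with
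$$\log|\mathcal V|\ge4rm,\qquad\|u-v\|_{\mathrm F}^2\ge24c_0r\quad(u\ne v).$$
For any rank-$r$ projection $Q$, we have $\|Q-u\|_{\mathrm F}^2=2r-2\operatorname{tr}(Qu)$. By the triangle inequality,
$$\text{at most one }u\in\mathcal V\text{ has }\operatorname{tr}(Qu)>(1-3c_0)r.\tag{B.3}$$

**Step 2: The loss.** Let $\nu=\max\{2,\log(m/r)\}\lesssim\log(en)$. Let $\|X\|_\circ$ be $r^{-1/\nu}$ times the Schatten-$\nu$ norm, so that $\|X\|_\circ\le e\|X\|_\sigma$. An example is a proper subset $A$ of $\mathcal V$. Let $D_A(X)$ be the $\|\cdot\|_\circ$-distance from $X$ to $\operatorname{conv}(\mathcal V\setminus A)$, and set
$$g_A(X,b)=\min_{(Y,t):\,D_A(Y)\le t}\tfrac12\big(\|X-Y\|_\circ^2+(b-t)^2\big),$$
$$f(W;A)=\frac1\nu\Big(g_A(X,b)+\frac1{4r}\|B-bI\|_{\mathrm F}^2\Big).$$
The constraint set is convex, so $g_A$ is convex. Ball et al. (1994) proved that, for $\nu\ge2$,
$$\|X+H\|_\circ^2+\|X-H\|_\circ^2\le2\|X\|_\circ^2+2(\nu-1)\|H\|_\circ^2.$$
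Reusing the minimizing pair $(Y,t)$ at the two perturbed points gives
$$g_A(X+H,b+\beta)+g_A(X-H,b-\beta)-2g_A(X,b)\le(\nu-1)\|H\|_\circ^2+\beta^2.$$
A convex function with this property is differentiable with an $O(\nu)$-Lipschitz gradient. Hence $f$ is $O(1)$-smooth.

Under $\rho_v$, each $u\ne v$ joins $A$ independently with probability $p=\frac12\wedge\frac{rm}{2n}$, and $v$ never does. The matrix with $X=v$ and all other entries zero lies in $\mathcal B_r$ and has zero loss whenever $v\notin A$. This verifies Assumption 2. By smoothness, it also gives $\|\nabla f(0;A)\|_*=O(1)$.

**Step 3: The gradient controls the mean distance.** Minimizing first over $Y$ gives
$$g_A(X,b)=\min_{t\ge0}\tfrac12\big((D_A(X)-t)_+^2+(b-t)^2\big).$$
The minimizer is $t=\max\{0,b,(D_A(X)+b)/2\}$, so $-\partial_bg_A=t-b\ge(D_A(X)-b)/2$.

Let $\operatorname{rank}(W)\le r$, and let $\Lambda=(B-bI)/(2r)$ be the $B$-block of $\nu\nabla F(W)$. Since $\dim\ker B\ge r$, we have $\|\Lambda\|_*\ge|b|/2$. Also $\nu\,\partial_bF=\mathbb E\,\partial_bg_A-\operatorname{tr}\Lambda$. Combining these facts,
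$$\mathbb E_AD_A(X)\le|b|+2\nu|\partial_bF|+2\|\Lambda\|_*\le6\nu\|\nabla F(W)\|_*.\tag{B.4}$$

**Step 4: The mean distance is large.** Given the output, choose a rank-$r$ projection $Q$ with $QX=X$. Let $\hat v$ maximize $\operatorname{tr}(Qu)$ over $u\in\mathcal V$. Let $\rho_0$ include every $u$ independently with probability $p$. Then $\mathrm{KL}(\rho_v\|\rho_0)=-\log(1-p)\le2p$, so Lemma 9 gives $\hat v\ne v$ with probability at least $1/2$. On that event there are two cases.

- Suppose $\operatorname{tr}X\le(1-c_0)r$. Every $Y\in\operatorname{conv}\mathcal V$ has trace $r$, and Hölder's inequality gives $|\operatorname{tr}(X-Y)|\le m\|X-Y\|_\circ$. Thus $D_A(X)\ge c_0r/m$ for every $A$.
- Suppose $\operatorname{tr}(QX)=\operatorname{tr}X>(1-c_0)r$. A fresh example has $\hat v\in A$ with probability $p$. When it does, (B.3) gives $\operatorname{tr}(QY)\le(1-3c_0)r$ for all $Y\in\operatorname{conv}(\mathcal V\setminus A)$. Hölder's inequality gives $\operatorname{tr}(Q(X-Y))\le r\|X-Y\|_\circ$, so $D_A(X)\ge2c_0$.

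In both cases,
$$\mathbb E_AD_A(X)\ge c_0\Big(\frac rm\wedge p\Big)\gtrsim1\wedge\frac{r(d_1\wedge\sqrt n)}n.$$
The claim follows from (B.4). □

### B.6 Lower Bounds in Theorem 5 and Corollary 6

Write
$$\Psi_1=\sqrt{\frac{d_1}n}+\frac{r(d_1+d_2)}n,\qquad\Psi_2=\Big(\frac rn\Big)^{1/4},\qquad\Psi_3=\frac{r(d_1\wedge\sqrt n)}n.$$
Since $\mathfrak M_r^{\rm cvx}\ge\mathfrak M_{d_1}^{\rm cvx}$, Propositions 10 and 11 give $\mathfrak M_r^{\rm cvx}\gtrsim1\wedge\Psi_1\wedge\Psi_2$. Proposition 12 gives $\mathfrak M_r^{\rm cvx}\gtrsim(1\wedge\Psi_3)/\log(en)$. Theorem 5 follows because
$$\Psi=1\wedge\Psi_1\wedge(\Psi_2+\Psi_3)\le(1\wedge\Psi_1\wedge\Psi_2)+(1\wedge\Psi_3).$$
If $d_1\ge\sqrt{rn}$, then $\Psi_3=r/\sqrt n$, $\sqrt{d_1/n}\ge\Psi_2$ and $\Psi_1\ge\Psi_2+\Psi_3$. Corollary 6 now follows from Theorem 5, Proposition 10 and Section A.4. □
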